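\documentclass[a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\LT}{\mathbf{L}_{2}}
\newcommand{\LTE}{\mathbf{L}_{2\mathrm{e}}}
\newcommand{\DD}{\boldsymbol{\Delta}}
\newcommand{\jj}{\mathfrak{j}}
\newcommand{\IQC}{\mathrm{IQC}}
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE\bf An exact description of the constant multipliers\\ for asynchronous sample-and-hold links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asynchronous sample-and-hold model of Cantoni, Kao and Fabbro is known to satisfy a family of integral quadratic constraints built from a gain bound and a passivity bound. The main result here is an explicit necessary and sufficient condition for a constant Hermitian $2\times2$ multiplier to cover the same model, with or without an exponential time weight. Although the event times may vary arbitrarily within their bounds, periodic timing patterns suffice to refute every such multiplier that is invalid. The exact worst-case $\LT$ gain follows. If $H$ bounds the age of the held sample, and $D\le H/2$ bounds its age on arrival, then this gain is at most $2H/\pi+D^2/H$, whereas the earlier bound is $2H/\pi+\sqrt{HD}$. For a scalar feedback loop with one link, the result gives the best stability certificate obtainable from constant multipliers. This certificate is evaluated in closed form for an example.
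\end{abstract}
\begin{IEEEkeywords}
Asynchronous sampling, exact $\LT$ gain, integral quadratic constraints, sampled-data systems
\end{IEEEkeywords}

\section{Introduction}

The receiver in a digital link acts on an old sample of the transmitted signal. The age of that sample grows at unit rate and drops whenever a newer one arrives. The link is therefore a saw-tooth time-varying delay~\cite{FSR}. Its effect on a feedback loop can be assessed through the operator $\Delta$ that maps the derivative of the transmitted signal to the error at the receiver.

When samples arrive at the instant they are taken, much is known about this operator. For sampling intervals of length at most $H$, its worst-case $\LT$ gain is $2H/\pi$~\cite{Mir}, and it is passive~\cite{Fuj}. Both properties are integral quadratic constraints (IQCs) with constant multipliers, in the sense of~\cite{MR}.

Cantoni, Kao and Fabbro~\cite{CKF} allow the sampler and the hold to follow different event sequences. In their model a sample can be up to $D$ old on arrival, and up to $H\geq 2D$ old when it is replaced. Their main theorem combines the gain bound $2H/\pi+\sqrt{HD}$ with an input feedforward passivity bound. What makes this case harder is that the errors on successive hold intervals depend on overlapping pieces of the input. The operator no longer splits into independent blocks, and all of the event times interact.

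The main contribution of this paper is an exact description of the constant Hermitian $2\times2$ multipliers that are valid for every timing allowed in~\cite{CKF}. Theorem~\ref{thm:main} reduces the question to two inequalities between elementary functions of one variable. It also applies to exponentially weighted IQCs, which are used to certify decay rates~\cite{HS,BLPR}. One consequence is a scalar equation for the exact worst-case gain. This shows that the term $\sqrt{HD}$ can be replaced by $D^2/H$, and that the gain is always below $0.78H$. The passivity bound of~\cite{CKF} turns out to be sharp, and the sharp bound in the opposite direction is also found. Frequency-dependent multipliers are outside the scope of the theorem.

Related gain bounds have been obtained for links that re-order samples~\cite{FC}, and for decentralized loops with sampling and delay~\cite{Tho}. The bound $H$ for arbitrary delays of size at most $H$ goes back at least to~\cite{KL}. In discrete time, the exact gain under synchronous aperiodic sampling is computed in~\cite{Wil}. An exact gain for the model of~\cite{CKF} with $D>0$ does not appear to have been known.

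No novelty is claimed for $D=0$. In that case $\Delta$ is a direct sum of Volterra integration operators, and the multipliers can be recovered from the known norms of Volterra pencils~\cite{LT} and resolvents~\cite{Ran}, together with the numerical range~\cite{Hal}. Storage functions that obey a scalar Riccati equation in a clock variable are also an established tool for networked systems~\cite{CTN,HTWN}. The additional step taken here is to select the storage function that is reciprocally symmetric about the age $H/2$, and to prove that nothing is lost by this choice.

Notation is fixed in Section~\ref{sec:prelim}. Section~\ref{sec:model} recalls the model and isolates the timing constraints that matter. The multipliers are determined in Section~\ref{sec:main} and applied to a feedback loop in Section~\ref{sec:example}. Section~\ref{sec:conc} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

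Signals are scalar, complex valued, and defined on $[0,\infty)$, and $\jj=\sqrt{-1}$. The space $\LT$ of square integrable signals has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The space of locally square integrable signals is $\LTE$, and $P_T$ is truncation to $[0,T]$. For an operator, $\|\cdot\|$ is the induced $\LT$ norm. Thus $\|G\|=\sup_\omega|G(\jj\omega)|$ for a stable transfer function $G$.

For a bounded operator $\Delta$ and a Hermitian matrix $\Pi\in\mathbb{C}^{2\times2}$, the notation $\Delta\in\IQC(\Pi)$ means that
\[
\int_0^\infty\begin{bmatrix}v\\ \Delta v\end{bmatrix}^*\Pi\begin{bmatrix}v\\ \Delta v\end{bmatrix}\dif t\ge0\qquad\text{for all }v\in\LT.
\]
If $\Pi$ is real and $\Delta$ is a real linear operator, separating real and imaginary parts shows that it is equivalent to use real $v$ only. For $\rho\in\mathbb{R}$, the exponentially weighted operator is $\Delta_\rho=E_\rho\Delta E_{-\rho}$, where $(E_\rho v)(t)=e^{\rho t}v(t)$. In particular, $\Delta_0=\Delta$.

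An \emph{arc} is an absolutely continuous function on a compact interval whose derivative is square integrable. Wirtinger's inequality~\cite{HLP} is used in the following form: an arc $\eta$ on $[0,d]$ with $\eta(0)=\eta(d)=0$ satisfies $\int_0^d|\eta'|^2\ge(\pi/d)^2\int_0^d|\eta|^2$.

\section{Asynchronous Sample-and-Hold Timing}\label{sec:model}

The following model is that of~\cite{CKF}. The sample times $T'$ and the update times $T^\star$ are strictly increasing unbounded sequences that start at $0$. At each update, the output of the link is set to the latest sample taken at or before that instant, and it is then held. Fix bounds $\tau',\tau^\star>0$, $\tau^\circ\in[0,\tau^\star]$ and $\tau^\natural\in[0,\min\{\tau^\circ,\tau'\}]$. The pair $(T',T^\star)$ is called \emph{allowed} if:
\begin{itemize}
\item consecutive samples are at most $\tau'$ apart, and consecutive updates are at most $\tau^\star$ apart;
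\item for each $t\in T'$, the first update $\phi\ge t$ satisfies $\phi-t\le\tau^\circ$ and $\phi-\max(T'\cap[0,\phi])\le\tau^\natural$.
\end{itemize}
Given $v\in\LTE$, let the input of the link be $t\mapsto\int_0^tv$, and let $\Delta v$ be the input minus the output. The set of these operators, over all allowed pairs, is denoted by $\DD$. Throughout,
\[
H=\tau'+\tau^\circ\quad\text{and}\quad D=\tau^\natural,\qquad\text{so that }0\le D\le H/2.
\]
The result to be improved is as follows.

\begin{proposition}[{\cite[Thm.~1]{CKF}}]\label{prop:CKF}
Let $\beta=(2H/\pi+\sqrt{HD})^2$. For $X,Y\ge0$, every $\Delta\in\DD$ belongs to $\IQC(\Pi(X,Y))$, where
\[
\Pi(X,Y)=\begin{bmatrix}\beta X+DY&Y\\Y&-X\end{bmatrix}.
\]
\end{proposition}

The sequences in the next lemma come from~\cite{CKF}, where the bound $\psi_{l+1}-\psi_l\le H$ is used. The stronger bound $\psi_{l+1}-\lambda_l\le H$ is needed here.

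\begin{lemma}\label{lem:timing}
For each $\Delta\in\DD$ there are sequences $(\lambda_l)$ and $(\psi_l)$, with $\lambda_0=\psi_0=0$ and $\psi_l\to\infty$, such that for all $l\ge0$,
\begin{equation}\label{eq:timing}
\psi_l<\lambda_{l+1}\le\psi_{l+1},\qquad d_l:=\psi_l-\lambda_l\le D,\qquad b_l:=\psi_{l+1}-\lambda_l\le H,
\end{equation}
and
\begin{equation}\label{eq:Delta}
(\Delta v)(t)=\int_{\lambda_l}^tv(s)\dif s\qquad\text{for }t\in[\psi_l,\psi_{l+1}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $\psi_l$, let $s_l$ be the first sample time strictly after it. Let $\psi_{l+1}$ be the first update at or after $s_l$, and let $\lambda_{l+1}$ be the last sample time at or before $\psi_{l+1}$. Then $\psi_l<s_l\le\lambda_{l+1}$ and $d_{l+1}\le\tau^\natural$. The sample times $\lambda_l$ and $s_l$ are consecutive, so
\[
b_l=(s_l-\lambda_l)+(\psi_{l+1}-s_l)\le\tau'+\tau^\circ.
\]
Every update in $[\psi_l,\psi_{l+1})$ precedes $s_l$, and hence reads the sample taken at $\lambda_l$. This gives \eqref{eq:Delta}.
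\end{IEEEproof}

It follows that
\begin{equation}\label{eq:crude}
|(\Delta_\rho v)(t)|\le e^{|\rho|H}\int_{\max\{0,t-H\}}^t|v(s)|\dif s,
\end{equation}
so each $\Delta_\rho$ is bounded on $\LT$. The next lemma supplies the timings used to prove necessity.

\begin{lemma}\label{lem:periodic}
Let $d=0$ or $0<d<D$, and let $d<L<H-d$. Then $\DD$ contains the operator \eqref{eq:Delta} with $\psi_l=lL$ and $\lambda_l=lL-d$ for $l\ge1$.
\end{lemma}
\begin{IEEEproof}
The hypotheses give $d<\tau'$, $d\le\tau^\circ$ and $d<\tau^\star$. Put $s=\min\{L,\tau'\}-d>0$. Since $L+d-\tau'<\tau^\circ$, the number $L-s=\max\{d,L+d-\tau'\}$ is at most $\tau^\circ$ and is strictly less than $\tau^\star$. So there is $s^\star\in[0,s)$ with $L-s^\star\le\tau^\star$.

Place samples on a finite grid of $[s,L-d]$ with spacing at most $\tau'$. Place updates on a finite grid of $[0,s^\star]$ with spacing at most $\tau^\star$. Both grids include their end points. Repeat the pattern with period $L$, and add a sample at $0$.

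The gap between successive sample grids is $d+s\le\tau'$, and the gap between successive update grids is $L-s^\star\le\tau^\star$. A sample at a positive time waits at most $L-s\le\tau^\circ$ for an update. That update occurs at a multiple of $L$ and reads a sample of age $d$. Hence the pair is allowed and gives the stated operator.
\end{IEEEproof}

The operators in Lemma~\ref{lem:periodic} are called the \emph{periodic test operators}.

\section{Exact IQC Covers (Main Results)}\label{sec:main}

Every Hermitian $\Pi$ with $\Pi_{11}>0$ and $\det\Pi<0$ is a positive multiple of
\[
M(c,\mu)=\begin{bmatrix}1&c\\ \bar c&|c|^2-\mu^2\end{bmatrix}
\]
for unique $c\in\mathbb{C}$ and $\mu>0$. The corresponding quadratic form is $|v+cw|^2-\mu^2|w|^2$. All other matrices are dealt with in Remark~\ref{rem:other}.

Fix $c$, $\mu$ and $\rho$, and put
\begin{equation}\label{eq:param}
\alpha=\re c-\rho,\qquad \kappa=\mu^2-\alpha^2,\qquad m=\max\{\mu-\alpha,0\},\qquad \chi(t)=e^{(\rho+\jj\im c)t}.
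\end{equation}
Let $S$ solve $S''=-\kappa S$ with $S(0)=0$ and $S'(0)=1$. That is, $S(t)$ equals $\sin(\sqrt\kappa\,t)/\sqrt\kappa$, $t$, or $\sinh(\sqrt{-\kappa}\,t)/\sqrt{-\kappa}$, according as $\kappa$ is positive, zero or negative. Define
\begin{equation}\label{eq:funcs}
C=S',\qquad U=C+\alpha S,\qquad r=\chi U-1,\qquad \nu=\frac{C-mS}{C+mS}.
\end{equation}
Note that $C^2+\kappa S^2=1$, and that $\nu(-t)=1/\nu(t)$ wherever both sides are defined. The two conditions that appear in the main result are
\begin{align}
C(t)-mS(t)&>0&&\text{for all }t\in[0,H/2),\tag{A}\label{eq:A}\\
|r(d)|+\mu S(d)&\le\nu(H/2-d)\,U(d)&&\text{for all }d\in[0,D].\tag{B}\label{eq:B}
\end{align}

Condition \eqref{eq:A} ensures that \eqref{eq:B} is well defined. Indeed, if $\kappa>0$, then $m>0$ and $C-mS$ is negative at $\pi/(2\sqrt\kappa)$, so \eqref{eq:A} forces $\sqrt\kappa H<\pi$. Thus, for any sign of $\kappa$, both $C$ and $S$ are positive on $(0,H/2]$. On that interval $U\ge C-mS+\mu S$, because $\alpha\ge\mu-m$. In summary, \eqref{eq:A} implies
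\begin{equation}\label{eq:pos}
\kappa H^2<\pi^2,\qquad C,S,U>0\ \text{ on }(0,H/2],\qquad \nu>0\ \text{ on }[0,H/2).
\end{equation}

For an arc $x$, write
\[
J[x;s_0,s_1]=\int_{s_0}^{s_1}\big(|x'+\alpha x|^2-\mu^2|x|^2\big)\dif\sigma .
\]
The first step is to express the IQC as a sum of such terms.

\begin{lemma}[Reset Representation]\label{lem:reset}
Let $\Delta$ be given by \eqref{eq:timing} and \eqref{eq:Delta}. For $v\in\LTE$ and $w=\Delta_\rho v$, set $x_l(\sigma)=e^{\jj t\im c}\,w(t)$, where $t=\lambda_l+\sigma$ and $\sigma\in[d_l,b_l)$. Then $x_l$ extends to an arc on $[d_l,b_l]$, and
\begin{equation}\label{eq:reset}
x_0(0)=0,\qquad x_{l+1}(d_{l+1})=x_l(b_l)-\chi(d_{l+1})\,x_l(b_l-d_{l+1}).
\end{equation}
Moreover, for $T\in[\psi_l,\psi_{l+1}]$,
\begin{equation}\label{eq:cost}
\int_{\psi_l}^{T}\big(|v+cw|^2-\mu^2|w|^2\big)\dif t=J[x_l;d_l,T-\lambda_l].
\end{equation}
Conversely, every sequence of arcs satisfying \eqref{eq:reset} arises from some $v\in\LTE$. This $v$ has compact support if only finitely many of the arcs are non-zero.
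\end{lemma}
\begin{IEEEproof}
On $[\psi_l,\psi_{l+1})$ one has $w(t)=\int_{\lambda_l}^te^{\rho(t-s)}v(s)\dif s$, and so $w'=\rho w+v$. Hence $x_l'+\alpha x_l=e^{\jj t\im c}(v+cw)$, which gives \eqref{eq:cost}. As $[\lambda_{l+1},\psi_{l+1}]\subset[\psi_l,\psi_{l+1}]$, variation of constants in $w'=\rho w+v$ yields
\begin{equation}\label{eq:voc}
x_l(b_l)-\chi(d_{l+1})x_l(b_l-d_{l+1})=e^{\jj\psi_{l+1}\im c}\int_{\lambda_{l+1}}^{\psi_{l+1}}e^{\rho(\psi_{l+1}-s)}v(s)\dif s .
\end{equation}
The right-hand side is $x_{l+1}(d_{l+1})$.

For the converse, define $w$ from the arcs and set $v=w'-\rho w$ on each interval. Then \eqref{eq:voc} still holds. Together with \eqref{eq:reset}, it shows that $w$ and $\Delta_\rho v$ agree at every $\psi_l$. They solve the same differential equation in between, so they are equal.
\end{IEEEproof}

Under \eqref{eq:A}, define the storage coefficient
\[
p(\sigma)=\mu\,\nu(\sigma-H/2),\qquad\sigma\in(0,H].
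\]
It is finite and non-negative, and it has the symmetry $p(\sigma)p(H-\sigma)=\mu^2$ on $(0,H)$.

\begin{lemma}[Dissipation Between Resets]\label{lem:flow}
Assume \eqref{eq:A}. Then $p$ is non-increasing, and every arc on $[s_0,s_1]\subset(0,H]$ satisfies
\begin{equation}\label{eq:flow}
J[x;s_0,s_1]\ge p(s_1)|x(s_1)|^2-p(s_0)|x(s_0)|^2 .
\end{equation}
If $s_0=0$ and $x(0)=0$, the same holds with the last term omitted.
\end{lemma}
\begin{IEEEproof}
From $C^2+\kappa S^2=1$ it follows that $\nu'=-2m/(C+mS)^2\le0$. Let $R=p'+p^2-2\alpha p+\mu^2$. If $m=0$, then $p\equiv\mu$ and $R=2\mu(\mu-\alpha)\le0$. If $m>0$, then $\kappa=m(\mu+\alpha)$, and so
\[
\mu\nu^2-2\alpha\nu+\mu=\frac{2(\mu-\alpha)C^2+2(\mu+\alpha)m^2S^2}{(C+mS)^2}=\frac{2m}{(C+mS)^2}=-\nu'.
\]
Thus $R=0$ in this case. In both cases, \eqref{eq:flow} follows by integrating the identity
\[
|x'+\alpha x|^2-\mu^2|x|^2-(p|x|^2)'=|x'+(\alpha-p)x|^2-R|x|^2 .
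\]
Finally, a zero of $C+mS$ at $-H/2$, if there is one, is simple. Therefore $p(\epsilon)=O(1/\epsilon)$ as $\epsilon\downarrow0$. When $x(0)=0$, the bound $|x(\epsilon)|^2\le\epsilon\int_0^\epsilon|x'|^2$ gives $p(\epsilon)|x(\epsilon)|^2\to0$.
\end{IEEEproof}

The next lemma treats the interval between the taking of a sample and its arrival.

\begin{lemma}[Dissipation Across a Reset]\label{lem:transit}
Assume \eqref{eq:A}, let $0<d\le H/2$, and let $S,U,r,\chi$ stand for their values at $d$. Given $a,\xi\in\mathbb{C}$, consider the arcs on $[0,d]$ with $x(0)=a$ and $x(d)=\xi+\chi a$. Over these arcs,
\begin{equation}\label{eq:min}
\min J[x;0,d]=\frac{|U\xi+ra|^2-\mu^2S^2|a|^2}{US}.
\end{equation}
If the inequality in \eqref{eq:B} holds at $d$, then each of these arcs satisfies
\begin{equation}\label{eq:jump}
J[x;0,d]\ge p(d)|\xi|^2-p(H-d)|a|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
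Put $b=\xi+\chi a$. Then
\[
J[x;0,d]=\int_0^d\big(|x'|^2-\kappa|x|^2\big)\dif\sigma+\alpha(|b|^2-|a|^2).
\]
The arc $\hat x(\sigma)=(aS(d-\sigma)+bS(\sigma))/S(d)$ has the prescribed end values and solves $\hat x''=-\kappa\hat x$. With $\eta=x-\hat x$, integration by parts gives
\[
J[x;0,d]=J[\hat x;0,d]+\int_0^d\big(|\eta'|^2-\kappa|\eta|^2\big)\dif\sigma .
\]
The last integral is non-negative by \eqref{eq:pos} and Wirtinger's inequality. Integrating by parts again, with $C=C(d)$,
\[
J[\hat x;0,d]=\frac{U|b|^2-2\re(\bar ab)+(C-\alpha S)|a|^2}{S}=\frac{|Ub-a|^2-\mu^2S^2|a|^2}{US}.
\]
The second equality uses $U(C-\alpha S)=1-\mu^2S^2$. Since $Ub-a=U\xi+ra$, this proves \eqref{eq:min}.

Now put $n=\nu(H/2-d)>0$ and $k=nU-\mu S$. Then $p(H-d)=\mu n$ and $p(d)=\mu/n$, and the inequality in \eqref{eq:B} reads $k\ge|r|$. Subtract the right-hand side of \eqref{eq:jump} from that of \eqref{eq:min}, and multiply by $US$. The result is
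\[
\begin{bmatrix}\xi\\a\end{bmatrix}^*
\begin{bmatrix}Uk/n&Ur\\U\bar r&|r|^2+\mu Sk\end{bmatrix}
\begin{bmatrix}\xi\\a\end{bmatrix}.
\]
The diagonal entries are non-negative. Using $nU=k+\mu S$, the determinant equals $(\mu US/n)(k^2-|r|^2)\ge0$. So the matrix is positive semi-definite, and \eqref{eq:jump} follows.
\end{IEEEproof}

It remains to show that nothing was lost in choosing this particular storage function.

\begin{lemma}[Periodic Counterexamples]\label{lem:counter}
Suppose that \eqref{eq:A} fails, or that \eqref{eq:A} holds and \eqref{eq:B} fails. Then there are a periodic test operator $\Delta$ and a compactly supported $v\in\LT$ such that $\|v+c\Delta_\rho v\|<\mu\|\Delta_\rho v\|$.
\end{lemma}
\begin{IEEEproof}
When $m>0$, the function $g=C+mS$ satisfies $g'+\alpha g=\mu(C-mS)$. Therefore
\begin{equation}\label{eq:g}
J[g;s_0,s_1]=-4\mu^2m\int_{s_0}^{s_1}CS\dif\sigma=-2\mu^2m\big(S(s_1)^2-S(s_0)^2\big).
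\end{equation}

\emph{Failure of \eqref{eq:A}.} If $m=0$, then $\kappa\le0$ and $C\ge1$, so \eqref{eq:A} holds. Hence $m>0$ here, and $C(t_0)=mS(t_0)$ for some $t_0\in(0,H/2)$. Since $C$ and $S$ have no common zero, $(S^2)'(t_0)=2mS(t_0)^2>0$. Choose $t_1\in(t_0,H/2)$ with $S(t_1)^2>S(t_0)^2$. Then $g(-t_0)=0$, and $J[g;-t_0,t_1]<0$ by \eqref{eq:g}.

Take $d=0$ and $L=t_0+t_1$ in Lemma~\ref{lem:periodic}. The arcs $x_0(\sigma)=g(\sigma-t_0)$ and $x_l=0$ for $l\ge1$ satisfy \eqref{eq:reset}. Lemma~\ref{lem:reset} now provides the required $v$.

\emph{Failure of \eqref{eq:B}: choice of timing.} For $d>0$ and $t\ge0$ with $d+t\le H/2$, define the continuous function
\[
\Psi(d,t)=\frac{\nu(t)U(d)-|r(d)|}{\mu S(d)}.
\]
The inequality in \eqref{eq:B} holds at $d=0$, so $\Psi(d,H/2-d)<1$ for some $d\in(0,D]$. By continuity, $\Psi(d,t)<1$ at some point with
\begin{equation}\label{eq:interior}
0<d<D,\qquad t>0,\qquad d+t<H/2 .
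\end{equation}
For this $t$ one has $\nu(t)>0$, so $\Psi(d,t)\to+\infty$ as $d\downarrow0$. After decreasing $d$ if necessary, it can therefore be assumed that $|\Psi(d,t)|<1$.

\emph{Construction on one period.} Put $\zeta=-r(d)/|r(d)|$, or $\zeta=1$ if $r(d)=0$. An arc $z$ on $[d,2d+2t]$ is now built with
\begin{equation}\label{eq:z}
z(d)=\nu(t),\qquad z(d+2t)=1,\qquad z(2d+2t)=\zeta\nu(t)+\chi(d).
\end{equation}
On $[d+2t,2d+2t]$, use the translated minimizer in \eqref{eq:min} for $a=1$ and $\xi=\zeta\nu(t)$. Its cost is
\[
\frac{\mu^2S(d)}{U(d)}\big(\Psi(d,t)^2-1\big)<0.
\]
On $[d,d+2t]$ there are two cases. If $m>0$, take $z(\sigma)=g(\sigma-d-t)/g(t)$, whose cost is zero by \eqref{eq:g}. If $m=0$, take $z\equiv1$, whose cost is $2t(\alpha^2-\mu^2)$. In the latter case $\nu\equiv1$, so $\Psi$ does not depend on $t$, and $t$ may be taken as small as desired. In both cases this gives
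\[
J_z:=J[z;d,2d+2t]<0 .
\]

\emph{Repetition.} By \eqref{eq:interior}, Lemma~\ref{lem:periodic} applies with $L=d+2t$. For that operator, $[d_l,b_l]=[d,2d+2t]$ when $l\ge1$. Given $N\ge1$, define arcs as follows.
\begin{itemize}
\item $x_0$ vanishes on $[0,L-d]$ and is then linear, with $x_0(L)=\nu(t)$.
\item $x_l=\zeta^{l-1}z$ for $1\le l\le N$.
\item $x_{N+1}$ is linear from $\zeta^N\nu(t)$ to $0$ on $[d,d+2t]$, and vanishes afterwards.
\item $x_l=0$ for $l>N+1$.
\end{itemize}
These arcs satisfy \eqref{eq:reset}, by \eqref{eq:z}. Since $|\zeta|=1$, their total cost is $NJ_z$ plus a constant independent of $N$. This is negative for large $N$, and Lemma~\ref{lem:reset} provides $v$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $c\in\mathbb{C}$, $\mu>0$ and $\rho\in\mathbb{R}$. With the notation \eqref{eq:param} and \eqref{eq:funcs}, the following are equivalent:
\begin{itemize}
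\item[(i)] $\Delta_\rho\in\IQC(M(c,\mu))$ for every $\Delta\in\DD$;
\item[(ii)] $\Delta_\rho\in\IQC(M(c,\mu))$ for every periodic test operator $\Delta$;
\item[(iii)] conditions \eqref{eq:A} and \eqref{eq:B} hold;
\item[(iv)] $\mu\|P_T\Delta_\rho v\|\le\|P_T(v+c\Delta_\rho v)\|$ for all $\Delta\in\DD$, $v\in\LTE$ and $T>0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Letting $T\to\infty$ shows that (iv) implies (i). Lemma~\ref{lem:periodic} shows that (i) implies (ii), and Lemma~\ref{lem:counter} shows that (ii) implies (iii).

Assume (iii), and take the arcs of Lemma~\ref{lem:reset}. Put $V_l=p(d_l)|x_l(d_l)|^2$ if $d_l>0$. If $d_l=0$, then $x_l(0)=0$ by \eqref{eq:reset}, and in this case put $V_l=0$. Let $\sigma_l=b_l-d_{l+1}$. By \eqref{eq:timing}, $d_l<\sigma_l\le H-d_{l+1}$. Lemma~\ref{lem:flow} therefore gives
\[
J[x_l;d_l,\sigma_l]\ge p(\sigma_l)|x_l(\sigma_l)|^2-V_l\ge p(H-d_{l+1})|x_l(\sigma_l)|^2-V_l .
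\]
If $d_{l+1}>0$, then \eqref{eq:jump} and \eqref{eq:reset} give
\[
J[x_l;\sigma_l,b_l]\ge V_{l+1}-p(H-d_{l+1})|x_l(\sigma_l)|^2 .
\]
This also holds if $d_{l+1}=0$, since the left-hand side and $V_{l+1}$ then vanish. Adding the two inequalities yields $J[x_l;d_l,b_l]\ge V_{l+1}-V_l$.

Now let $T\in(\psi_N,\psi_{N+1}]$. Since $V_0=0$, the first $N$ intervals contribute at least $V_N$. By Lemma~\ref{lem:flow}, the remaining term $J[x_N;d_N,T-\lambda_N]$ is at least $-V_N$. In view of \eqref{eq:cost}, this proves (iv).
\end{IEEEproof}

\begin{remark}\label{rem:other}
For fixed $\rho$, call $\Pi$ \emph{valid} if $\Delta_\rho\in\IQC(\Pi)$ for all $\Delta\in\DD$. Theorem~\ref{thm:main} determines validity for every Hermitian $\Pi\in\mathbb{C}^{2\times2}$, because the remaining cases are elementary.
\begin{itemize}
\item If $\Pi_{11}>0$ and $\det\Pi\ge0$, then $\Pi$ is positive semi-definite, and hence valid.
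\item If $\Pi_{11}<0$, then $\Pi$ is not valid. Indeed, \eqref{eq:crude} gives $\|\Delta_\rho v\|=O(\sqrt\epsilon)\|v\|$ for $v$ supported in $[0,\epsilon]$.
\item If $\Pi_{11}=0$, then $\Pi$ is valid exactly when $\Pi+\operatorname{diag}(\epsilon,0)$ is valid for every $\epsilon>0$.
\end{itemize}
In particular, the valid multipliers depend on the four timing bounds only through $H$ and $D$.
\end{remark}

\begin{remark}
It is not enough to check \eqref{eq:B} at $d=0$ and $d=D$. Take $H=2\pi/3$, $D=\pi/3$, $\rho=0$, $c=1/\sqrt3$ and $\mu=2/\sqrt3$, so that $\kappa=1$ and $m=1/\sqrt3$. Then \eqref{eq:A} holds, and \eqref{eq:B} holds with equality at both end points. At $d=\pi/6$, however, $\mu S(d)=\nu(H/2-d)U(d)=1/\sqrt3$ and $r(d)\ne0$, so \eqref{eq:B} fails.
\end{remark}

For the gain and passivity multipliers, the end point $d=D$ does decide the matter.

\begin{corollary}[Exact Gain]\label{cor:gain}
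The number $\gamma=\sup_{\Delta\in\DD}\|\Delta\|$ is the unique solution in $[2H/\pi,\infty)$ of
\begin{equation}\label{eq:gain}
\sec\frac D\gamma+\tan\frac D\gamma-1=\tan\Big(\frac\pi4-\frac{H-2D}{2\gamma}\Big).
\end{equation}
It satisfies
\[
\gamma\le\min\Big\{\frac{2H}\pi+\frac{D^2}H,\ \frac{H}{2\arctan(3/4)}\Big\}.
\]
The second bound is attained when $D=H/2$. The first is asymptotically sharp: $(\gamma-2H/\pi)H/D^2\to1$ as $D/H\downarrow0$.
\end{corollary}
\begin{IEEEproof}
Take $c=\rho=0$, so that statement (i) of Theorem~\ref{thm:main} reads $\gamma\le1/\mu$. Here $U(d)=\cos\mu d$, $\mu S(d)=\sin\mu d$ and $\nu(t)=\tan(\pi/4-\mu t)$. Condition \eqref{eq:A} says that $\vartheta:=\pi/4-\mu H/2\ge0$.

Put $\varphi=\mu d$, and note that $\vartheta+\varphi\le\pi/4$. After multiplication by $\cos(\vartheta+\varphi)$, the inequality in \eqref{eq:B} becomes
\begin{equation}\label{eq:gain2}
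(1-\cos\varphi)\cos(\vartheta+\varphi)\le\sin\vartheta .
\end{equation}
The left-hand side has derivative $2\sin(\varphi/2)\cos(\vartheta+3\varphi/2)\ge0$ in $\varphi$. So only $d=D$ needs to be checked, and \eqref{eq:B} is equivalent to
\[
\sec\mu D+\tan\mu D-1-\tan\big(\pi/4-\mu(H-2D)/2\big)\le0 .
\]
This expression is continuous and strictly increasing in $\mu\in(0,\pi/(2H)]$. It tends to $-1$ at the left end and equals $\sec\mu D-1\ge0$ at the right end. This proves \eqref{eq:gain}.

For $D=H/2$, equation \eqref{eq:gain} gives $\tan(D/\gamma)=3/4$. For fixed $H$, decreasing $D$ weakens \eqref{eq:B}, so the second bound follows.

At $\mu=1/\gamma$ and $\varphi=D/\gamma$, equality holds in \eqref{eq:gain2}. Hence $\vartheta\le\tan\vartheta\le\varphi^2/2$, and
\[
\gamma-\frac{2H}\pi=\frac{4\gamma\vartheta}\pi\le\frac{2D^2}{\pi\gamma}\le\frac{D^2}H .
\]
As $D/H\downarrow0$, the same equality gives $2\vartheta/\varphi^2\to1$, while $\gamma/H\to2/\pi$. Both inequalities in the last display are therefore asymptotic equalities.
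\end{IEEEproof}

Table~\ref{tab:gain} compares $\gamma$ with the bound in Proposition~\ref{prop:CKF}.

\begin{table}[htb]
\centering
\caption{Gain divided by $H$ (rounded)}\label{tab:gain}
\begin{tabular}{l|ccccc}
$D/H$&$0$&$1/10$&$1/5$&$1/3$&$1/2$\\\hline
Bound $\sqrt\beta/H$ of \cite{CKF}&0.637&0.953&1.084&1.214&1.344\\
Exact value $\gamma/H$&0.637&0.646&0.672&0.719&0.777
\end{tabular}
\end{table}

\begin{corollary}[Exact Passivity Range]\label{cor:pass}
Let
\begin{equation}\label{eq:Lambda}
\Lambda=\tfrac12\Big(H+D+\sqrt{(H+D)^2+4D(H-2D)}\Big).
\end{equation}
For all $\Delta\in\DD$ and $v\in\LT$,
\[
-D\|v\|^2\le2\re\langle v,\Delta v\rangle\le\Lambda\|v\|^2,
\]
and neither constant can be improved.
\end{corollary}
\begin{IEEEproof}
Take $\rho=0$ and $c=\pm\mu$. Then $\kappa=0$, and the IQC reads $\|v\|^2\pm2\mu\re\langle v,\Delta v\rangle\ge0$.

For $c=\mu$, one has $m=0$ and $U(d)=1+\mu d$. Thus \eqref{eq:A} holds, and \eqref{eq:B} reduces to $\mu D\le1$. This recovers the lower bound, which is due to~\cite{CKF}, and proves it sharp for $D>0$. For $D=0$, sharpness follows from the short pulses in Remark~\ref{rem:other}.

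For $c=-\mu$, write $\ell=1/\mu$. Then $U(d)=1-d/\ell$ and $\nu(t)=(\ell-2t)/(\ell+2t)$. Condition \eqref{eq:A} is $\ell\ge H$, and the inequality in \eqref{eq:B} rearranges to
\[
d(\ell+H-2d)\le\ell(\ell-H).
\]
For $\ell\ge H$, the left-hand side is non-decreasing in $d\in[0,H/2]$. At $d=D$ the inequality is equivalent to $\ell\ge\Lambda$, and $\Lambda\ge H$. So the IQC holds exactly when $\ell\ge\Lambda$.
\end{IEEEproof}

\begin{remark}
Every multiplier $\Pi(X,Y)$ in Proposition~\ref{prop:CKF} with $X>0$ stays valid after a strict decrease of its $(1,1)$ entry, unless $D=Y=0$. For $D>0$, the two corollaries allow $\beta$ to be replaced by $\gamma^2<\beta$. For $D=0$ and $Y>0$, the normalized multiplier has $\sqrt\kappa=\pi/(2H)$ and $m<\sqrt\kappa$. Then $C-mS>0$ on the closed interval $[0,H/2]$, and this persists under small perturbations. When $D=0$, condition \eqref{eq:B} follows from \eqref{eq:A}.
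\end{remark}

\section{Robust Stability Analysis of an Example Sampled-Data Feedback Loop}\label{sec:example}

Consider the loop studied in \cite[Sec.~V]{CKF}. The output of a scalar plant $P$ passes through a stable, strictly proper filter $F$ and then through the link. The result is subtracted from a disturbance to form the plant input. Both $P$ and $F$ are real rational and proper, and the loop with an ideal link is assumed stable. Let $v$ be the derivative of the filter output, and let $w$ be the link error. Then
\begin{equation}\label{eq:loop}
v=Gw+f,\qquad w=\Delta v,\qquad\text{where }G(s)=\frac{sP(s)F(s)}{1+P(s)F(s)},
\end{equation}
and $f$ is the response of $G$ to the disturbance. The error $w$ enters the ideal loop at the same point as the disturbance. An $\LT$ bound on $w$ therefore establishes stability of the sampled-data loop.

Let $\mu_\rho(c)$ be the largest $\mu\ge0$ such that $\mu\|\Delta_\rho v\|\le\|v+c\Delta_\rho v\|$ for all $\Delta\in\DD$ and $v\in\LT$. By Theorem~\ref{thm:main}, the positive $\mu$ that satisfy \eqref{eq:A} and \eqref{eq:B} are exactly those with $\mu\le\mu_\rho(c)$. So $\mu_\rho(c)$ can be found by bisection. By the triangle inequality, $\mu_\rho$ is $1$-Lipschitz.

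\begin{theorem}[Robust Stability and Decay]\label{thm:stab}
Let $\rho\ge0$, and let $G$ be a scalar, proper, real rational transfer function such that $G_\rho(s)=G(s-\rho)$ is stable. The following are equivalent:
\begin{itemize}
\item[(i)] $\|G_\rho+c\|<\mu_\rho(c)$ for some $c\in\mathbb{R}$;
\item[(ii)] there are a valid constant Hermitian multiplier $\Pi$ and $\epsilon>0$ such that
\begin{equation}\label{eq:FDI}
\begin{bmatrix}G_\rho(\jj\omega)\\1\end{bmatrix}^*\Pi\begin{bmatrix}G_\rho(\jj\omega)\\1\end{bmatrix}\le-\epsilon\qquad\text{for all }\omega\in\mathbb{R}.
\end{equation}
\end{itemize}
If $c$ is as in (i), then for every $\Delta\in\DD$ and every $f$ with $E_\rho f\in\LT$, the loop \eqref{eq:loop} has a unique solution in $\LTE$, and
\[
\|E_\rho w\|\le\frac{\|E_\rho f\|}{\mu_\rho(c)-\|G_\rho+c\|}.
\]
\end{theorem}
\begin{IEEEproof}
If (i) holds, then (ii) holds with $\Pi=M(c,\mu_\rho(c))$.

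Suppose that (ii) holds. Since $\Delta_\rho$ and $G_\rho$ are real operators, the entrywise conjugate of $\Pi$ is also valid and satisfies \eqref{eq:FDI}. By averaging, $\Pi$ can be taken real. Remark~\ref{rem:other} gives $\Pi_{11}\ge0$. A small increase in $\Pi_{11}$ preserves validity, and it preserves \eqref{eq:FDI} with a smaller $\epsilon$. So assume $\Pi_{11}>0$. Then \eqref{eq:FDI} forces $\det\Pi<0$, and $\Pi$ is a positive multiple of $M(c,\mu)$ with $c$ real. It follows that $\|G_\rho+c\|<\mu\le\mu_\rho(c)$.

On each bounded interval, $\Delta G$ is a Volterra integral operator with bounded kernel. Hence \eqref{eq:loop} has a unique solution, which depends causally on $f$. The weighted signals $\tilde v=E_\rho v$ and $\tilde w=E_\rho w$ satisfy $\tilde w=\Delta_\rho\tilde v$ and $\tilde v+c\tilde w=(G_\rho+c)\tilde w+E_\rho f$. Statement (iv) of Theorem~\ref{thm:main} gives
\[
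\mu_\rho(c)\|P_T\tilde w\|\le\|G_\rho+c\|\,\|P_T\tilde w\|+\|E_\rho f\|.
\]
Rearranging and letting $T\to\infty$ completes the proof.
\end{IEEEproof}

\begin{remark}
For $\rho=0$, inequality \eqref{eq:FDI} is the frequency-domain hypothesis of the IQC stability theorem~\cite{MR}. So no constant multiplier for $\DD$, used in that theorem, can certify a loop \eqref{eq:loop} for which test (i) fails. The test is not claimed to be necessary for stability.
\end{remark}

The first example in~\cite{CKF} has $P(s)=1/s$ and $F(s)=1/(0.1s+1)$. Its timing bounds are $\tau'=h$, $\tau^\star=(1+\delta)h$, $\tau^\circ=\delta h$ and $\tau^\natural=h\min\{\delta,1\}$. Thus $H=(1+\delta)h$, $D=h\min\{\delta,1\}$ and
\[
G(s)=\frac{s}{0.1s^2+s+1}.
\]
The Nyquist locus of $G$ is the whole circle $|z-\tfrac12|=\tfrac12$, on which $\re z=|z|^2$. Take $\rho=0$. Because the locus passes through $1$ and $\|G\|=1$, the multipliers of Proposition~\ref{prop:CKF} can satisfy \eqref{eq:FDI} exactly when $\beta<1$.

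By contrast, the test in Theorem~\ref{thm:stab} succeeds exactly when $\Lambda<2$. To see this, suppose first that $\Lambda<2$. By Corollaries~\ref{cor:gain} and~\ref{cor:pass}, the multiplier
\[
\begin{bmatrix}\Lambda+\epsilon\gamma^2&-1\\-1&-\epsilon\end{bmatrix}
\]
is valid for $\epsilon>0$. For small $\epsilon$, the left-hand side of \eqref{eq:FDI} is $(\Lambda-2+\epsilon\gamma^2)|G(\jj\omega)|^2-\epsilon\le-\epsilon$.

Conversely, suppose that $\|G+c\|=|c+\tfrac12|+\tfrac12<\mu_0(c)$. The Lipschitz property gives $\mu_0(-\tfrac12)>\tfrac12$, and hence $\mu_0(-\mu)\ge\mu$ for some $\mu>\tfrac12$. Sharpness in Corollary~\ref{cor:pass} then gives $\Lambda\le1/\mu<2$.

Table~\ref{tab:h} lists the resulting thresholds on $h$. For the tabulated values of $\delta$, the threshold is between $27\%$ and $79\%$ larger than the one given by Proposition~\ref{prop:CKF}.

\begin{table}[htb]
\centering
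\caption{Supremum of the sampling bounds $h$ certified as stable (rounded)}\label{tab:h}
\begin{tabular}{l|ccccc}
$\delta$&$0$&$1/4$&$1/2$&$1$&$2$\\\hline
Proposition~\ref{prop:CKF} ($\beta<1$)&1.571&0.738&0.549&0.372&0.275\\
Exact gain alone ($\gamma<1$)&1.571&1.190&0.927&0.644&0.464\\
All constant multipliers ($\Lambda<2$)&2.000&1.238&0.944&0.667&0.472
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

The constant Hermitian $2\times2$ multipliers for the asynchronous sample-and-hold model of~\cite{CKF} have been determined exactly, for every exponential weight. One explicit storage function proves each valid constraint $M(c,\mu)$, and a periodic timing refutes each invalid one. The exact gain shows that, for a fixed bound on the age of the held sample, a small age on arrival has only a second-order effect. The corresponding questions for frequency-dependent multipliers, for full matrix multipliers on vector signals, and for links that re-order samples are not settled here.

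\end{document}
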